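# Solvability and Near-Optimal Schedules for Multiagent Path Finding with Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ labeled agents must travel to their targets in a connected network with $n>k$ vertices. They may not collide, and they must always form a single group in which agents at graph distance at most $d$ can talk to each other. The start and target configurations satisfy this requirement. When is such a journey possible, and how much does staying in touch slow it down?

We prove that on every network other than a cycle, the journey is possible exactly when it is possible without the communication constraint. On these networks, a polynomial-time algorithm finds a schedule whose makespan is $O(kn)$, is within an additive $O(k^2+kd)$ of the optimum, and is at most twice the *unconstrained* optimum plus $O(k^2+kd)$. The bound $O(kn)$ is tight. In the last bound, both the factor $2$ and the term $k^2$ are necessary for every fixed $d$. We also characterize the solvable instances on cycles. It follows that deciding whether a given makespan is achievable is NP-complete, in contrast to the PSPACE-completeness known for other communication models.

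## 1 Introduction

In Multiagent Path Finding (MAPF), labeled agents move in parallel along the edges of a graph and must reach their targets without collisions. Fioravantes, Knop, Křišťan, Melissinos and Opler [6] study Multiagent Path Finding with Communication Constraints (MAPFCC). Here two agents are linked when their distance in the graph is at most $d$, and the links must connect all agents after every turn. They show that the problem is W[1]-hard in the number of agents, and they give exact parameterized algorithms for several graph classes.

The question that motivates their work is more basic. When the communication graph is unrelated to the movement graph, even the existence of a schedule is PSPACE-complete [13]. This remains so for radius-based communication in subgraphs of the three-dimensional grid [2]. Is the problem equally hard when signals travel along the network itself? As pointed out in [6], membership in NP is unclear, since optimal schedules for problems of this kind can be superpolynomially long.

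Without communication, solvability is well understood. The theory goes back to Wilson [14] and Kornhauser, Miller and Spirakis [8]. Auletta et al. [1] treated trees, Yu and Rus [15] added rotations of fully occupied cycles, and McManamon and Yu [9] study the worst-case makespan. The schedules in these works are free to disconnect the agents.

With communication, the polynomial-time algorithms we know of restrict either the network or the agents. Fekete et al. [5] approximate the makespan for sufficiently thick labeled swarms in an obstacle-free grid. Suzuki and Okumura [11] give a complete algorithm on general graphs for anonymous agents and $d=1$. They also prove that minimizing the makespan is NP-hard for every fixed $d\ge2$ [12].

**Our Contributions.** We treat labeled agents, arbitrary connected graphs and arbitrary ranges. We assume that some vertex is free and that the start and target satisfy the communication constraint. Write $\mathrm{opt}_d$ for the optimal makespan with range $d$, and $\mathrm{opt}_\infty$ for the optimum without the constraint.

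We first exhibit three costs of communication. On a long cycle, it can destroy solvability (Theorem 1). On trees, it can asymptotically double the makespan, and for fixed $d$ it can raise the makespan from $O(k^{3/2})$ to $\Omega(k^2)$ (Theorem 2).

Our main results show that, for fixed $d$, nothing worse happens. On every graph other than a cycle, communication has no effect on solvability, and a schedule of makespan $O(kn)$ can be found in polynomial time whenever one exists (Theorem 3). On the same graphs, we compute in polynomial time a schedule of makespan at most
$$\min\{\mathrm{opt}_d,\;2\,\mathrm{opt}_\infty\}+O(k^2+kd)$$
(Theorem 4). The error term does not depend on the network.

As a consequence, MAPFCC is NP-complete (Corollary 1). The solvability result extends to all sight-moveable communication graphs (Corollary 2), and the bound $O(kn)$ is tight (Corollary 3).

Several ingredients have precedents. Our barriers are a form of the classical obstruction caused by long paths of bridges [8, 15]. Exchanging two agents at a branching vertex and then undoing the preparatory moves is standard [1, 8]. The pull operation follows [11], and our sites resemble the havens that Deligkas et al. [4] use to approximate total travel distance. The main new step is that any two agents not separated by a barrier can be exchanged in $O(n)$ turns without ever disconnecting the group.

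## 2 Preliminaries

Unless stated otherwise, $G=(V,E)$ is a connected simple graph with $n$ vertices, and $A$ is a set of $k$ agents with $2\le k<n$. All hidden constants are absolute. For sets we abbreviate $S\cup\{z\}$ and $S\setminus\{y\}$ to $S+z$ and $S-y$.

A *configuration* is an injection $X\colon A\to V$. The vertices of its image $V_X$ are *occupied*, and the others are *free*. In a *turn*, each agent waits or moves to a neighbor. The result must be a configuration, and no edge may be traversed in both directions. A *schedule* is a sequence of configurations linked by turns, and its *makespan* is the number of turns.

For an integer $d\ge1$, a vertex set is *$d$-connected* if it becomes a connected graph when its vertices at distance at most $d$ in $G$ are joined. A configuration is $d$-connected if its occupied set is, and a schedule is $d$-connected if all its configurations are. We say *connected* for $1$-connected.

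Given $d$-connected configurations $s_0$ and $t$, let $\mathrm{opt}_d$ be the least makespan of a $d$-connected schedule from $s_0$ to $t$. Let $\mathrm{opt}_\infty$ be the least makespan of any schedule between them. Either may be infinite. MAPFCC asks whether $\mathrm{opt}_d\le\ell$ for a given $\ell$.

**Basic Moves.** A *shift* along a path whose only free vertex is its last one advances every agent on the path by one position. A *rotation* advances every agent on a fully occupied cycle. Every turn consists of vertex-disjoint shifts and rotations. It can therefore be split into *steps*, each of which is a rotation or a move of one agent to a free neighbor.

Let $X$ be connected, and let $Q=q_0\dots q_j$, $j\ge1$, be a path whose only free vertex is $q_j$. Extend $Q$ to a spanning tree of $G[V_X+q_j]$ rooted at $q_j$, and choose a leaf $y$ in the subtree of $q_0$. To *pull along $Q$* is to shift along the tree path from $y$ to $q_j$. This advances every agent on $Q$, and the new occupied set $V_X-y+q_j$ is connected.

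To *exchange* agents $a$ and $b$ is to run a connected schedule whose net effect is to interchange their positions. All other agents end where they started.

**Observation 1.** *Suppose that a connected schedule of makespan $\tau$ leads from $X$ to a configuration in which $a$ and $b$ can be exchanged in $c$ turns. Then they can be exchanged in $X$ in $2\tau+c$ turns.*

Indeed, after the exchange we run the first schedule backwards, with the roles of $a$ and $b$ interchanged.

**Corridors and Barriers.** Delete all bridges of $G$. The remaining components with more than one vertex are the *rooms*. A *fork* is a vertex of degree at least three that lies in no room. Rooms and forks are *hubs*. The *branches* of a hub $H$ are the components of $G-H$. Each is attached to $H$ by a single edge, which is a bridge.

A *corridor* is a path $K=x_0\dots x_m$ of bridges, $m\ge1$, whose internal vertices lie in no hub and each of whose ends lies in a hub or is a leaf. Every bridge lies in exactly one corridor. The *left side* of $K$ is the component of $G-x_0x_1$ containing $x_0$. The *left bay* $L$ is the left side if $x_0$ lies in a room, and the left side without $x_0$ otherwise. The *right side* and the *right bay* $R$ are defined symmetrically. A bay is empty exactly when the corresponding end is a leaf.

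The *levels* of $K$ are, in order, the set $L$, the individual vertices of $K$ outside the bays, and the set $R$. Every edge joins equal or consecutive levels, and every cycle lies inside a bay. A *ranking* of a configuration lists the agents by nondecreasing level.

A *barrier* is a pair $(K,\rho)$, where $\rho$ is an integer with
$$|L|\le\rho\le k-|R|.$$
It *splits* the agents into the first $\rho$ of a ranking and the rest. All agents in $L$ are in the first part, and all agents in $R$ are in the second. Hence every agent of the first part has strictly lower level than every agent of the second, and the split does not depend on the ranking. Two agents are *separated* if some barrier puts them in different parts.

**Observation 2.** *A barrier splits the agents in the same way throughout any schedule.*

*Proof.* If a step changed the split, some agent $a$ would leave the first part and some agent $b$ would enter it. Then $a$ would be strictly lower than $b$ before the step and strictly higher after it. But a step changes the level of at most one agent, and only to a consecutive level. ∎

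## 3 Communication Has a Price

We begin with cycles. The *gap* of an agent on a cycle is the clockwise distance to the next agent. A configuration is $d$-connected if and only if at most one gap exceeds $d$.

**Theorem 1.** *Let $G$ be a cycle, and let $s_0$ and $t$ be $d$-connected. Then $\mathrm{opt}_d<\infty$ if and only if*

1. *the agents have the same cyclic order in $s_0$ and $t$, and*
2. *$n\le kd+2$, or the same agent has a gap exceeding $d$ in both.*

*In that case $\mathrm{opt}_d=O(n)$.*

*Proof.* A turn preserves the cyclic order and changes each gap by at most two. If $n\ge kd+3$, every $d$-connected configuration has a gap of at least $d+3$. After one turn this gap still exceeds $d$, so it always belongs to the same agent. This proves necessity.

For sufficiency, let $a\ne b$ be agents. Moving the agents after $b$, up to and including $a$, one position clockwise transfers one unit from the gap of $a$ to the gap of $b$. Moving the remaining agents counterclockwise in the same turn transfers two units. Either turn is legal if the gap of $a$ stays positive.

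Call $a$ a *leader* if all other gaps are at most $d$. Given a leader, we can transfer units to its gap until all other gaps equal one, and then slide the agents around the cycle. So two configurations with the same cyclic order and a common leader are joined by a $d$-connected schedule of makespan $O(n)$.

Finally, let $n\le kd+2$, let $a$ be a leader, and let $b$ be another agent. While the gap of $a$ exceeds $d+2$, some other gap is below $d$, and we transfer a unit to it. We then transfer at most two units to $b$ in one turn, so that the gap of $a$ is at most $d$. Now $b$ is a leader. ∎

Taking $d=n$ shows that the first condition alone characterizes $\mathrm{opt}_\infty<\infty$. Thus communication does affect solvability on long cycles. On other graphs, it can still affect the makespan.

**Theorem 2.** *For every $d\ge1$, the following instances exist on trees.*

1. *For every $k\ge4$, instances with arbitrarily large finite $\mathrm{opt}_\infty$ and $\mathrm{opt}_d\ge2\,\mathrm{opt}_\infty-O(kd)$.*
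2. *For infinitely many $k$, instances with $\mathrm{opt}_\infty=O(dk^{3/2})$ and $\mathrm{opt}_d\ge\binom k2$.*

*Proof.* (1) Take a path $K=x_0\dots x_{2h}$ with $h\ge k$, and attach two leaves to each end. Agents $1,\dots,k$ start on $x_h,\dots,x_{h+k-1}$. The target interchanges agents $1$ and $2$, and also agents $k-1$ and $k$. The two pairs can visit the two ends simultaneously, so $\mathrm{opt}_\infty\le2h+O(1)$.

In the tree without the left leaves, $(K,1)$ is a barrier that splits the start and the target differently. Hence every schedule visits $x_0$, and symmetrically $x_{2h}$. In particular, $\mathrm{opt}_\infty\ge 2h$. In a $d$-connected schedule, agent $1$ must come within distance $kd$ of both ends and then return. This takes $4h-O(kd)$ turns.

(2) Let $k=s^2$ with $s$ large, and let $g=kd+2$. Take a path $x_0\dots x_{(s+1)g}$ and attach a leaf to $x_{ig}$ for $i=1,\dots,s$. The agents start on $x_1,\dots,x_k$ and must end there in reverse order.

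Without communication, divide the agents into $s$ consecutive blocks of size $s$, and send the $i$-th block to the $i$-th attached leaf. Any $2s$ agents next to such a leaf can be reordered in $O(s^2)$ turns while staying within distance $O(s)$ of it. To do so, one agent at a time waits in the leaf while the others slide past. Two neighboring blocks can therefore trade places in $O(g)$ turns, and disjoint pairs can do so simultaneously. Odd–even transposition sort [7] reverses the order of the blocks in $s$ such rounds. Each block then corrects its internal order and returns. The total is $O(sg)=O(dk^{3/2})$.

For the lower bound, order the vertices along the path, placing each attached leaf immediately after its neighbor. A step changes the relative order of at most one pair of agents, and only if it traverses an edge $x_{ig}x_{ig+1}$. A $d$-connected configuration touches at most one such edge. Thus each turn reverses at most one pair, and all $\binom k2$ pairs must be reversed. ∎

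## 4 Efficient Algorithms

### 4.1 Deciding Solvability

We now show that, outside cycles, barriers are the only obstruction. The plan is to gather the agents into a connected group, move the group onto the right set of vertices, and correct the labels by exchanges. To exchange two agents, we let one pursue the other from hub to hub. The pursuit never turns back, and only a barrier could stop it.

**Theorem 3.** *Suppose that $G$ is not a cycle, and let $s_0$ and $t$ be $d$-connected. The following are equivalent.*

1. *$\mathrm{opt}_\infty<\infty$.*
2. *Every barrier splits the agents in the same way in $s_0$ and in $t$.*
3. *$\mathrm{opt}_d<\infty$.*

*In polynomial time, one can test these conditions and, if they hold, compute a $d$-connected schedule of makespan $O(kn)$.*

*Proof.* Clearly (3) implies (1), and (1) implies (2) by Observation 2. Condition (2) can be tested directly. It remains to construct a schedule when (2) holds. All constructions below take polynomial time.

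**Moving the group.** The first two claims ignore the labels.

**Claim 1.** *From any $d$-connected configuration $X$, a $d$-connected schedule of makespan at most $\min\{n,kd\}$ leads to a connected configuration.*

*Proof of the claim.* We first find a spanning tree in which $V_X$ is $d$-connected, using the construction of Mehlhorn [10]. Grow a breadth-first forest from $V_X$, and let $\delta(u)=\operatorname{dist}(u,V_X)$. Call an edge $uv$ *short* if $\delta(u)+1+\delta(v)\le d$. Every edge on a path of length at most $d$ between occupied vertices is short. So the forest can be completed to a spanning tree $T$ using short edges. Each added edge links two roots at distance at most $d$ in $T$, as required.

Root $T$ at an occupied vertex $r$. Let $\pi$ be the parent map, with $\pi(r)=r$. To define a turn, process the agents from the root downwards. The agent on $v\ne r$ moves to $\pi(v)$, unless an agent processed earlier ends the turn there. This creates no collisions or swaps.

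If the occupied set changes from $S$ to $S'$, then
$$\pi(S)\subseteq S'\subseteq\pi(S)\cup S.$$
The map $\pi$ does not increase distances in $T$, and each vertex of $S$ is within distance one of $\pi(S)$. Hence $S'$ is again $d$-connected in $T$.

Let $U$ be the smallest subtree containing $S$. Initially it has at most $\min\{n,kd\}$ vertices, and no agent ever leaves it. If $U$ has a free vertex, consider a deepest one. An agent enters it from a child, that child is refilled if it has a child in $U$, and so on until a leaf of $U$ is vacated. Thus $U$ shrinks in every turn until it is fully occupied. ◇

**Claim 2.** *Let $X$ be connected, and let $U$ be a connected set of $k$ vertices. A connected schedule of makespan at most $\operatorname{dist}(V_X,U)+k$ leads from $X$ to a configuration occupying $U$.*

*Proof of the claim.* Here and below, $X$ also denotes the current configuration. While $V_X$ misses $U$, pull along the first edge of a shortest path from $V_X$ to $U$.

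Then grow a connected occupied set $F\subseteq U$, starting from one vertex. While $|F|<k$, choose $z\in U\setminus F$ adjacent to $F$. If $z$ is free, extend a spanning tree of $G[F+z]$ to one of $G[V_X+z]$. This tree has a leaf $y\notin F+z$, and we shift along it from $y$ to $z$. In either case, add $z$ to $F$. ◇

**Exchanges at a hub.** The next claim handles forks, and the two after it handle rooms.

**Claim 3.** *Let $T$ be a subtree of $G$ in which $V_X$ induces a subtree, and let $a$ stand on $v$. Let $B_1,B_2,B_3$ be distinct components of $T-v$. Suppose that $B_1$ contains an agent, and that $B_2$ and $B_3$ each contain a free vertex. Let $b$ be the agent on the $T$-neighbor of $v$ in $B_1$.*

1. *The agents $a$ and $b$ can be exchanged in three turns.*
2. *Two connected turns take $b$ into $B_3$, with $a$ ending on $v$ and every other agent ending in its original component.*

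*Proof of the claim.* Let $y\in B_1$ be a leaf of $T[V_X]$. For $i=2,3$, let $z_i\in B_i$ be a free vertex with an occupied neighbor in $T$. Shift along $T$ from $y$ to $z_2$, then from $z_2$ to $z_3$, and then from $z_3$ to $y$. The occupied sets are $V_X-y+z_2$, $V_X-y+z_3$ and $V_X$, all of which are connected.

The first shift takes $b$ to $v$ and $a$ into $B_2$. The second restores $a$ and the agents of $B_2$, and takes $b$ into $B_3$. This proves (2). The third takes $b$ to $v$ and $a$ to the original position of $b$, and restores everyone else. ◇

**Claim 4.** *Let $X$ be connected, and let $C$ be a cycle on which the occupied vertices are consecutive. Any two agents $a,b$ on $C$ can be exchanged in $O(|C|)$ turns.*

*Proof of the claim.* By Observation 1, we may spend $O(|C|)$ connected turns on preparation.

Suppose first that $C$ spans $G$. As $G$ is not a cycle, $C$ has a chord $xx'$. Slide the agents along $C$ until $a$ is on $x$. The chord forms two shorter cycles through $x$, and one of them contains $b$. The free vertices form a subpath of $C-x$, so they are consecutive on this shorter cycle as well. We may therefore assume that $C$ does not span $G$.

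While $C$ has a free vertex and some agent is off $C$, do the following. Let $P$ be the occupied arc, and let $z$ be the free vertex following it. Extend the path $P+z$ to a spanning tree of $G[V_X+z]$, and shift to $z$ from a leaf outside $C$. No agent leaves $C$, and the occupied arc grows.

After at most $|C|$ turns, $C$ is full or contains all agents. In both cases, advancing all agents on $C$ by one position, in either direction, is a connected turn. Orient $C$ so that the arc from $a$ to $b$ is occupied. We find a vertex $v\in C$, with successor $u$, such that the agents on $v$ and $u$ can be exchanged in three turns whenever both vertices are occupied.

*Case 1: $C$ is not full.* Choose $v$ with a neighbor $w\notin C$, which is necessarily free. Add the edge $vw$ to $C$, and delete the edge following the last vertex of the occupied arc. Removing $v$ from this tree leaves three components. One contains $u$, one is $\{w\}$, and one contains the free vertices of $C$. Claim 3 applies.

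*Case 2: $C$ is full.* Let $Q$ be a shortest path from $C$ to a free vertex, with ends $v\in C$ and $z$. Take a spanning tree of $G[V_X+z]$ containing $Q$ and all but one edge of $C$. Deleting the edges of $C$ leaves one tree rooted at each vertex of $C$. Let $y$ be a deepest vertex of the tree rooted at $u$. Then $V_X-y+z$ is connected, even if $y=u$. Perform three turns.

- Shift from $y$ to $u$, across the edge $uv$, and along $Q$ to $z$.
- Shift from $z$ back to $v$, the long way around $C$ to $u$, and on to $y$.
- Rotate $C$ forwards.

After the two shifts, the agent from $v$ and all agents off $C$ are back in place. The agent from $u$ is on the predecessor of $v$, and all other agents of $C$ have moved one position backwards. The rotation therefore completes the exchange.

In either case, advance the agents along $C$ until $a$ is on $v$. While the agent on $u$ is not $b$, exchange it with $a$ and move all agents on $C$ one position backwards. Each repetition returns $a$ to $v$ and shortens the arc from $a$ to $b$. Finally, exchange $a$ and $b$. ◇

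**Claim 5.** *In a connected configuration, any two agents $a,b$ in a room $H$ can be exchanged in $O(|H|)$ turns.*

*Proof of the claim.* A path between two vertices of $H$ stays in $H$, so $V_X\cap H$ is connected. Choose a spanning tree $T$ of $H$ in which this set induces a subtree. Let $P$ be the path in $T$ from $a$ to $b$. On every fundamental cycle of $T$, the occupied vertices are consecutive, and the vertices of $P$ form a subpath of $P$.

Since $H$ has no bridge, the fundamental cycles cover the edges of $P$. Take an inclusion-minimal cover. Each edge of $P$ lies on at most two of its cycles, so each vertex of $P$ lies on at most four. A cycle of the cover that contains $x\in H$ also contains the vertex of $P$ nearest to $x$ in $T$. Hence the cycles have total length at most $4|H|$.

Take a cycle of the cover containing the next edge of $P$ after $a$. If it does not contain $b$, use Claim 4 to exchange $a$ with the agent on its last vertex along $P$, and repeat. The occupied set never changes, and no cycle is used twice. After $O(|H|)$ turns, $a$ and $b$ lie on a common cycle of the cover. Claim 4 and Observation 1 finish the proof. ◇

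**The pursuit.** An agent *holds* a hub if it stands in the hub and, when the hub is a fork, at least two branches contain a free vertex.

**Claim 6.** *Let $X$ be connected, and let $a$ stand on a vertex $x_i$ of a corridor $x_0\dots x_m$, where $i<m$. Suppose that the component of $G-x_ix_{i+1}$ containing $x_{i+1}$ has fewer than $|R|$ agents. After at most $m$ connected turns, $a$ holds the hub containing $x_m$, and those agents are all in $R$.*

*Proof of the claim.* As $R$ is nonempty, $x_m$ lies in a hub. The component ahead of $a$ contains $R$, so it has a free vertex. Pull along a shortest path from $a$ to a free vertex of this component. The agent $a$ advances, and no other agent enters or leaves the component.

Repeat until $a$ reaches $x_m$. If $x_m$ is a fork, then $R$ still has a free vertex, and the last pull vacated a vertex in the branch containing $x_{m-1}$. ◇

**Claim 7.** *In a connected configuration, any two agents $a,b$ that are not separated can be exchanged in $O(n)$ turns.*

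*Proof of the claim.* By Observation 2, the two agents never become separated. By Observation 1, it suffices to reach, in $O(n)$ connected turns, a configuration in which Claim 3 or Claim 5 exchanges them.

We first make $a$ hold a hub. Suppose that it does not. If $a$ is in no hub, let $K$ be the corridor containing it. Otherwise $a$ is on a fork, and all free vertices are in one branch. Let $K$ be the corridor into that branch, with $a$ on $x_0$.

Let $l$ and $r$ count the agents of lower and higher level than $a$. If $l\ge|L|$ and $r\ge|R|$, then both $(K,l)$ and $(K,l+1)$ are barriers, and one of them separates $a$ from $b$. So $r<|R|$ or $l<|L|$. The latter is impossible when $a$ is on a fork, because $L$ is then full. Claim 6 or its mirror image now applies.

We continue in rounds. A round starts with $a$ holding a hub $H$. Whenever $b$ is in $H$, we finish by Claim 5. Otherwise, let $B$ be the branch containing $b$, and let $K=x_0\dots x_m$ be the corridor from $H$ into $B$. By connectivity, $x_0$ and $x_1$ are occupied. Let $r$ be the number of agents in $B$.

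Suppose that $r\ge|R|$. Then $k-r<|L|$, since otherwise $(K,k-r)$ would be a barrier separating $a$ from $b$. Thus there is at least one free vertex outside $B$ if $H$ is a room, and there are at least two if $H$ is a fork. In $O(1)$ turns we either finish, or decrease $r$ while $a$ continues to hold $H$.

*Case 1: $H$ is a room.* If $H$ has a free vertex, let $Q$ consist of $x_1x_0$ followed by a shortest path in $H$ to a free vertex. If $H$ is full, use instead a shortest path in $G-B$ to a free vertex. In the latter case, $a$ may stand on the last vertex of $Q$ in $H$. If so, first rotate a cycle of $H$ through that vertex. Now pull along $Q$. The agent $a$ stays in $H$, and the agent on $x_1$ leaves $B$ and enters $H$.

*Case 2: $H$ is a fork.* We apply Claim 3 to spanning trees of $G$ in which the occupied set induces a subtree. The components in that claim are then the branches of $H$.

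We first ensure that two branches $B',B''$ other than $B$ have free vertices. Suppose that all free vertices outside $B$ lie in one branch $B''$. Then $B$ has a free vertex, because $a$ holds $H$, and any third branch $B'$ is full. Apply Claim 3(2) to $(B',B,B'')$. This frees a vertex in $B'$ and leaves one free in $B''$.

Now use the triple $(B,B',B'')$. If $b$ is on $x_1$, we finish by Claim 3(1). Otherwise Claim 3(2) decreases $r$. Afterwards $B$ and $B'$ have free vertices, so $a$ still holds $H$.

Since $|B|\le|R|+m$, at most $m+1$ repetitions lead to the end of the procedure or to $r<|R|$. In the latter case, if $a$ is not on $x_0$, bring it there by Claim 5. Then apply Claim 6. Now $a$ holds the next hub, and $b$ lies in that hub or in one of its branches not containing $H$. This ends the round.

The round takes $O(|H|+m)$ turns. The hubs and corridors form a tree, in which $a$ never turns back. Hence the procedure ends after $O(n)$ turns in total. ◇

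**Full algorithm.** Assume (2). Use Claim 1 to turn $s_0$ and $t$ into connected configurations $X$ and $Y$. Use Claim 2 to move $X$ onto $V_Y$. By Observation 2, every barrier splits $X$ and $Y$ in the same way.

While some agent $a$ has $X(a)\ne Y(a)$, let $b$ be the agent with $X(b)=Y(a)$. For a fixed occupied set, the part to which a barrier assigns an agent depends only on the agent's vertex. So the part of $b$ in $X$ equals the part of $a$ in $Y$, which equals the part of $a$ in $X$. Thus $a$ and $b$ are not separated, and we exchange them by Claim 7.

After at most $k$ exchanges we reach $Y$. We then reverse the schedule from $t$ to $Y$. The makespan is $O(kn)$. ∎

**Corollary 1.** *MAPFCC is NP-complete, even with $\ell$ encoded in binary and with any $k\le n$ allowed. For $d$-connected $s_0$ and $t$, one can decide in polynomial time whether $\mathrm{opt}_d<\infty$.*

*Proof.* The case $k=1$ is trivial. If $k=n$, the communication constraint is void. In this case Yu and Rus [15, Theorem 7 and Proposition 11] give a linear-time solvability test and show that $O(n^2)$ turns suffice. Theorems 1 and 3 cover the remaining cases. So an optimal schedule is always a certificate of polynomial size. The problem is NP-hard already for $\ell=2$ and any fixed $d\ge2$ [12, Corollary 7]. ∎

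The definition in [6] imposes the constraint only from the first turn onwards. Membership in NP holds under that convention too, by applying the same bounds to the configuration after the first turn.

Graph distances were used only in Claim 1, so other communication models can be treated in the same way. Following Charrier et al. [3], call a graph $D$ on $V$ *sight-moveable* if it contains $G$ and every closed neighborhood $N_D[v]$ is connected in $G$. They proved that reachability is tractable for such graphs in a model with a base station, where agents may share vertices. Call a configuration *$D$-connected* if $D[V_X]$ is connected.

**Corollary 2.** *Theorem 3 remains true when $d$-connectivity is replaced by $D$-connectivity, for any sight-moveable $D$ given in the input.*

*Proof.* It suffices to replace Claim 1 by a procedure taking at most $kn$ turns. We grow an occupied set $F$ that is connected in $G$, starting from one vertex. While $|F|<k$, choose $z\notin F$ adjacent to $F$ in $G$. If $z$ is occupied, add it to $F$.

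Otherwise, extend a spanning tree of $G[F]$ to one of $D[V_X]$, and take a leaf $y\notin F$. The set $S=V_X-y$ is connected in $D$. Hence $N_D[S]$ is connected in $G$, and it contains a path of $G$ from $y$ to $z$. Let $z_1,\dots,z_j=z$ be the free vertices on this path, in order. Shift from $y$ to $z_1$, then from $z_1$ to $z_2$, and so on. The occupied sets $S+z_i$ are all connected in $D$. After at most $n$ turns, we can add $z$ to $F$. ∎

### 4.2 Near-Optimal Schedules

By Claim 2, a connected group travels as fast as a single agent, up to an additive $k$. The only real expense is reordering it. We show that the relevant part of the network is small, or contains a small subtree in which any reordering is possible, or is essentially one long corridor. The factor $2$ arises only in the last case.

**Theorem 4.** *Suppose that $G$ is not a cycle, that $s_0$ and $t$ are $d$-connected, and that $\mathrm{opt}_\infty<\infty$. In polynomial time, one can compute a $d$-connected schedule from $s_0$ to $t$ whose makespan is $O(kn)$ and at most*
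$$\min\{\mathrm{opt}_d,\;2\,\mathrm{opt}_\infty\}+O(k^2+kd).$$

*Proof.* A *site* with *center* $v$ is a subtree $T$ of $G$ with two properties. First, $T-v$ has at least three components. Second, whichever one of them is removed, the others contain at least $k$ vertices in total. A *dumbbell* is a connected graph with a corridor of length at least $4k$ whose two sides have at most $3k$ vertices each.

**Claim 8.** *Given a site with center $v$, any two connected configurations $X,Y$ can be joined by a connected schedule of makespan at most $\operatorname{dist}(V_X,v)+\operatorname{dist}(v,V_Y)+O(k^2)$.*

*Proof of the claim.* Prune each component of $T-v$ with more than $k$ vertices to exactly $k$. While the components contain more than $3k$ vertices in total, delete one of them. The result is a site with more than $k$ and at most $3k+1$ vertices.

Every corridor of this tree has a bay with at least $k$ vertices, namely the one in the direction of $v$. So each of its barriers has an empty part. Choose a $k$-vertex subtree containing $v$, and move both $X$ and $Y$ onto it by Claim 2. Theorem 3, applied inside the site with $d=1$, joins the resulting configurations in $O(k^2)$ turns. ◇

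**Claim 9.** *Let $G'$ be a connected graph with $n'\ge10k$ vertices that is not a cycle. In polynomial time, one can find a site in $G'$ or a corridor showing that $G'$ is a dumbbell.*

*Proof of the claim.* Take a spanning tree $T$ and a vertex $v$ such that each component of $T-v$ has at most $n'/2$ vertices. If $v$ has degree at least three in $T$, then $T$ is a site. Otherwise, $v$ is internal to a corridor $y_0\dots y_h$ of $T$. If a bay of this corridor has at least $k$ vertices, then $T$ is a site centered at the corresponding end. So assume that both bays are smaller. Then $h\ge8k$.

Suppose that some $y_i$ with $2k\le i\le h-2k$ is incident with an edge $y_iw$ outside $T$. If $w\notin\{y_{i-k},\dots,y_{i+k}\}$, then the path $y_{i-k}\dots y_{i+k}$ together with this edge is a site. Otherwise, by symmetry, $w=y_j$ with $i+2\le j\le i+k$. Then the path $y_{i-k}\dots y_iy_j\dots y_{j+k}$ together with the edge $y_iy_{i+1}$ is a site.

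We may thus assume that $y_{2k},\dots,y_{h-2k}$ have degree two in $G'$. If they lie on no cycle, they are internal to one corridor of $G'$. Each of its sides has at most $(k-1)+(2k+1)=3k$ vertices, so $G'$ is a dumbbell.

Otherwise, they lie on a common cycle, which has at least $4k$ vertices. If this cycle spans $G'$, it has a chord, and we replace it by the longer of the two cycles formed by the chord. Now some vertex of the cycle has a neighbor off the cycle. This edge and $k$ cycle vertices in each direction form a site. ◇

**Schedules in a dumbbell.** Consider a dumbbell with corridor $K=x_0\dots x_m$ and bays $L,R$. A *train* is a configuration occupying $k$ consecutive internal vertices of $K$. It has a unique ranking. Let $X$ and $Y$ be trains with leftmost vertices $x_\sigma$ and $x_\tau$, and put
$$p=\min\{k,|L|\},\qquad q=\min\{k,|R|\}.$$

A *left operation* permutes the first $p$ places of a list of the agents, and a *right operation* permutes the last $q$ places. An *itinerary* is a possibly empty alternating word in the letters left and right. It is *successful* if some operations of these types, in this order, turn the ranking of $X$ into that of $Y$. Its *length* is the length of the shortest walk from $x_\sigma$ to $x_\tau$ that visits $x_0$ and $x_m$ in the order given by the word. Let $\lambda$ be the least length of a successful itinerary.

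**Claim 10.** *If some schedule from $X$ to $Y$ has makespan $\mu$, then $\lambda\le2\mu+2k$. If its agents always have pairwise distances at most $\Delta$, then also $\lambda\le\mu+2k+4\Delta$.*

*Proof of the claim.* Split the schedule into steps, and maintain a ranking as follows. Just before an agent leaves $L$, permute the agents in $L$ so that it is the last of them. We call this a *left event*, and say that it *involves* the agents in $L$. It is a left operation. Right events are symmetric. No other changes are needed to keep the list a ranking. Two consecutive events involving disjoint sets of agents act on disjoint places, so they can be interchanged.

A *crossing* is an interval of steps in which one agent leaves one bay and enters the other, without visiting a bay in between. Crossings in opposite directions cannot overlap, because agents cannot pass each other outside the bays. Group the crossings, in order of time, into $j$ maximal runs of the same direction.

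*Case 1: $j\ge1$.* Cut the sequence of steps into $j$ periods, each containing one run. Consider a period whose run goes from left to right. Within it, no agent is involved in a right event and later in a left event. We can therefore move all its left events before all its right events. So the period amounts to a left operation followed by a right operation. The other periods are symmetric. Merging neighboring operations of the same type gives a successful itinerary with $j+1$ letters.

Choose one crossing from each run. The moves of each along $K$ take at least $m$ turns. Consecutive chosen crossings do not share any of these turns, since the last such move of one and the first of the next traverse the same edge in opposite directions. The first chosen agent must also reach the appropriate end of $K$ from $X$, and the last must travel on to $Y$. Their start and target are within distance $k$ of $x_\sigma$ and $x_\tau$, respectively. Hence $\lambda\le\mu+2k$.

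*Case 2: $j=0$.* No agent is involved in events of both types. If at most one type occurs, an itinerary with at most one letter is successful, and some agent walks at least its length minus $2k$. Again $\lambda\le\mu+2k$.

If both types occur, both two-letter itineraries are successful. Their lengths are $2m\pm(\sigma-\tau)$, so $\lambda\le2m$. Both ends of $K$ are visited, which gives
$$\mu\ge\sigma+\tau\qquad\text{and}\qquad\mu\ge2m-\sigma-\tau-2k.$$
Adding these inequalities yields $\lambda\le2\mu+2k$. Under the distance assumption, any fixed agent comes within distance $\Delta$ of both ends. It then walks at least the length of one of the two itineraries minus $2k+4\Delta$. ◇

**Claim 11.** *If $\lambda<\infty$, a connected schedule from $X$ to $Y$ of makespan at most $\lambda+O(k^2)$ can be computed in polynomial time.*

*Proof of the claim.* Number the agents by their places in $Y$. A *greedy* operation sorts the places that it may permute.

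We first show that greedy operations suffice, by a monotonicity argument familiar from sorting networks [7]. Let $c(i,\theta)$ count the agents numbered at most $\theta$ in the first $i$ places. An operation on places $u+1,\dots,w$ changes this value only for $u<i<w$. The new value is at most
$$\min\{c(w,\theta),\;c(u,\theta)+i-u\},$$
with equality for the greedy operation. This expression is monotone in $c$. By induction, the greedy values dominate those produced by any other operations following the same itinerary. The sorted list is the only one in which all values are maximal. Hence an itinerary is successful if and only if its greedy operations sort the list.

Let $o=p+q-k$. If $o\le0$, the list no longer changes after two greedy operations. If $o>0$, call the $o$ places shared by both operations the *middle*. Consider the $k-p$ largest agents. A greedy left operation puts into the middle $o$ of those among the first $p$ places, or all of them if there are fewer. The next right operation moves them beyond place $p$, where they stay. The $k-q$ smallest agents behave symmetrically. So the list is sorted after $O(k/o)$ operations.

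A prefix of an itinerary is no longer than the itinerary. Trying both starting letters, and stopping as soon as the list is sorted, therefore finds a successful itinerary of length $\lambda$.

Move the train along this itinerary, to $x_1,\dots,x_k$ for a left operation and to $x_{m-k},\dots,x_{m-1}$ for a right operation. The travel takes at most $\lambda$ turns.

For a left operation, work in the subgraph formed by the left side and $x_1,\dots,x_{2k}$. It has between $2k$ and $5k$ vertices and is not a cycle. Barriers on its corridor $x_0\dots x_{2k}$ have $\rho\ge|L|\ge p$. Every other corridor has a bay containing $x_1,\dots,x_{2k}$, and hence has no barrier. By Claim 7, any two of the first $p$ agents can be exchanged in $O(k)$ turns. Right operations are symmetric.

It remains to use only $O(k)$ exchanges in total. Carry out the last two operations in full, with at most $k$ exchanges each. Earlier operations occur only if $o>0$. For each of them, merely put the same *set* of agents into the middle as the greedy operation would, using at most $o$ exchanges. The sets before, in and after the middle then evolve as in the greedy process. So the last two operations still sort the list. The number of exchanges is $O(k/o)\cdot o+2k=O(k)$. ◇

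By Claim 2, any connected configuration in a dumbbell can be turned into a train in $O(k)$ connected turns. Claims 10 and 11 therefore give the following for arbitrary connected $X$ and $Y$ in a dumbbell:

$(\ast)$ If some schedule from $X$ to $Y$ has makespan $\mu$, then the computed connected schedule has makespan at most $2\mu+O(k^2)$. If the former schedule is $d$-connected in the dumbbell, the computed makespan is also at most $\mu+O(k^2+kd)$.

**Full algorithm.** Use Claim 1 to turn $s_0$ and $t$ into connected configurations $X$ and $Y$. For $j\ge0$, let $G_j$ be the subgraph of $G$ induced by
$$\{v:\operatorname{dist}_G(V_X,v)+\operatorname{dist}_G(v,V_Y)\le j\}.$$
With each vertex, $G_j$ contains every shortest path from that vertex to $V_X$. So $G_j$ is connected whenever it contains $V_X$. Every neighbor of a vertex of $G_j$ lies in $G_{j+2}$, and $G_j=G$ for $j\ge2n$.

Consider every $j\le2n$ for which $G_j$ contains $V_X\cup V_Y$, has more than $k$ vertices, is not a cycle, and admits a schedule from $X$ to $Y$. The last condition is tested by Theorem 3. For each such $j$, compute a connected candidate schedule as follows.

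- If $G_j$ has fewer than $10k$ vertices, use Theorem 3 in $G_j$ with $d=1$. The makespan is $O(k^2)$.
- Otherwise, apply Claim 9 to $G_j$. If it finds a site, use Claim 8 in $G$. The makespan is at most $j+O(k^2)$.
- If it finds that $G_j$ is a dumbbell, use $(\ast)$ in $G_j$.

Add the candidate of makespan $O(kn)$ given by Theorem 3 in $G$. Output the shortest candidate, preceded by the schedule from $s_0$ to $X$ and followed by the one from $Y$ to $t$.

For the analysis, take an optimal schedule from $s_0$ to $t$, either unconstrained or $d$-connected. Extend it by the schedules from Claim 1 to a schedule of the same kind from $X$ to $Y$. Its makespan $\mu$ exceeds the corresponding optimum by at most $2kd$.

This schedule stays inside $G_\mu$. The graph $G_{\mu+2d}$ contains every vertex within distance $d$ of a visited vertex. So it has more than $k$ vertices and preserves all communication links used by the schedule. If $G_{\mu+2d}$ is a cycle, it differs from $G$. Then $G_{\mu+2d+2}$ properly contains it and is not a cycle.

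Hence the algorithm considers some $j\le\mu+2d+2$ for which $G_j$ contains the schedule and its links. In each of the three cases, the candidate has makespan at most $2\mu+O(k^2+kd)$. If the schedule is $d$-connected, the candidate has makespan at most $\mu+O(k^2+kd)$. The two bounds of the theorem follow. ∎

Claim 10 also shows that the worst-case bound cannot be improved.

**Corollary 3.** *For all $k\ge7$ and $n\ge10k$, there is a solvable instance on an $n$-vertex tree, with connected start and target, for which $\mathrm{opt}_d\ge\mathrm{opt}_\infty=\Omega(kn)$.*

*Proof.* Let $p=\lceil(k+1)/2\rceil$ and $q=k+1-p$. Attach $p$ and $q$ leaves to the ends of a path of length $m=n-k-2$, and ask for a train to be reversed. This dumbbell has no barrier, so the instance is solvable by Theorem 3.

The agents destined for the last $k-p$ places start in the first $p$ places, and each right operation delivers at most one of them. Thus $\lambda\ge2m(k-p-1)$. Claim 10 gives $\mathrm{opt}_\infty\ge m(k-p-1)-k$. ∎

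## 5 Conclusion

When range is measured inside the network, and the agents are in contact at the start and at the end, the communication constraint affects solvability only on cycles. Elsewhere it costs at most a factor of two in makespan, plus a term depending only on $k$ and $d$.

Three questions remain. Theorem 2 shows that the term $k^2$ is needed in the comparison with $\mathrm{opt}_\infty$, but we do not know whether the term $kd$ is. We also do not know whether $\mathrm{opt}_d$ can be approximated in polynomial time with additive error $o(k^2)$ for fixed $d$. Finally, our schedules let the whole group travel freely. It would be interesting to find the right notion of a barrier when the agents must also stay connected to a fixed base station.
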